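# Optimal Subspace Learning from Compressed Measurements for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the principal subspace of $n$ arbitrary vectors in $\mathbb R^d$, each seen only through $m$ independent random measurements. For every spectrum of the covariance $\Sigma$, and for $n$ above explicit thresholds, we determine the optimal error up to constants and an arbitrarily small relative change in $m$. Compression costs as much as adding isotropic noise of variance $\tau$, where $\operatorname{tr}\Sigma(\Sigma+\tau I)^{-1}\approx m$. For eigenvalues $j^{-\alpha}$ with $\alpha>1$, this lowers the best known error $\sqrt{d\log d/(nm)}$ to the optimal $\sqrt{d/(nm^\alpha)}$. For geometrically decaying eigenvalues the gain is exponential in $m$. The measurements are non-adaptive and the estimator runs in polynomial time. We also find the minimax error when only a norm bound and an eigengap are given.

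## 1 Introduction

Principal component analysis summarizes vectors $x_1,\dots,x_n\in\mathbb R^d$ by the projection $\Pi$ onto the top $k$ eigenvectors of $\Sigma=\frac1n\sum_t x_tx_t^\top$. When measurements are costly, as in a sensor network, one would like to find $\Pi$ from $m\ll d$ linear measurements of each vector, with no coordination between sensors.

Krishnamurthy, Azizyan and Singh [1] showed that this is possible if every vector receives its own random projection. When $\|x_t\|^2\le\mu$ and the eigengap is $\gamma_k$, their estimator has, with probability $1-\delta$, spectral norm error at most a constant times
$$\frac1{\gamma_k}\left(\sqrt{\frac{\mu^2d\log(d/\delta)}{nm}}+\frac{\mu d^2\log(d/\delta)}{nm^2}\right).\tag{1}$$
They asked for the fundamental limits of the problem. The best bound we know for arbitrary data comes from the same authors' later work [2]:
$$\frac1{\gamma_k}\left(\sqrt{\Big(\frac{S_1}{m}+\frac{S_2}{m^2}\Big)\frac{d\log(d/\delta)}{n}}+\frac{\mu d\log(d/\delta)}{nm}\right).\tag{2}$$
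Here $S_1$ and $S_2$ are the norm and trace of $\frac1n\sum_t\|x_t\|^2x_tx_t^\top$. That paper allows $m=1$ and proves worst-case lower bounds for estimating $\Sigma$.

Other results concern special data. For Gaussian vectors with $k=1$ and $m=2$, Saad-Falcon, Ancelin and Romberg [3] prove a non-adaptive lower bound of order $\lambda_2^2d^3/(\gamma_1^2n)$ on the squared error, and show that adaptive sensing does better. Incoherent matrices of exactly low rank can be recovered to any precision once $m$ is sufficiently larger than the rank [4].

In this paper we show that (1) and (2) can be far from optimal for learning $\Pi$, for two reasons. First, they treat all of the energy of $x_t$ as a source of noise. The energy in nearly $m$ leading directions can be removed after the data have been acquired. Second, they charge the smallest gap $\gamma_k$ to all $d$ directions. We correct both, and prove a matching lower bound for each spectrum.

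Several ingredients are borrowed. Multiplying two independent back-projections is the idea of [1]. Fitting on a current subspace and back-projecting the residual is standard in column-wise sensing [4], and deflation reduces variance in Hutch++ [5]. Ridge leverage scores come from [6], and repeated halving of a ridge parameter appears in [7]. The equation $\operatorname{tr}\Sigma(\Sigma+\tau I)^{-1}=m$ is known to describe the implicit regularization of a single sketch [8]. Our perturbation bound is a variant of the gap-weighted expansions of Wahl [9] and Jirak and Wahl [10].

## 2 Results

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{sym}(B)=(B+B^\top)/2$. The letters $c,C$ denote universal constants, and $c_\theta,C_\theta$ depend only on a slack parameter $\theta\in(0,1/2]$. Throughout, $\delta\le1/4$.

The data $X=(x_1,\dots,x_n)$ are deterministic. We observe $(A_t,A_tx_t)$, where the $A_t$ are independent $m\times d$ standard Gaussian matrices and $m\le d$. Normalizing the rows shows that this is the model of [1], where the number of measurements is called $2m$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$. We set $\gamma_k=\lambda_k-\lambda_{k+1}>0$ and $\bar\lambda=(\lambda_k+\lambda_{k+1})/2$.

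Fix a level $\tau>0$. The **effective dimension** is
$$D(\tau)=\sum_j\frac{\lambda_j}{\lambda_j+\tau}.$$
Let $\Delta_j=\lambda_j-\lambda_{k+1}$ for $j\le k$, and $\Delta_j=\lambda_k-\lambda_j$ for $j>k$. The sensitivity of $\Pi$ is described by
$$v_j=\frac{\max(\lambda_j,\lambda_k)+\tau}{\Delta_j^2},\qquad v=\max_jv_j=\frac{\lambda_k+\tau}{\gamma_k^2},\qquad V=\sum_jv_j,\qquad W=\sum_j\frac{v_j\Delta_j}{\gamma_k}.$$
These satisfy $v\le V\le W\le dv$.

The spread of the data over the columns is described by
$$u_t=(\Sigma+\tau I)^{-1/2}x_t,\qquad \ell=\max_t\|u_t\|^2,\qquad M=\frac1n\sum_t\|u_t\|^2u_tu_t^\top.$$
The average of $\|u_t\|^2$ is $D(\tau)$, and $\frac1n\sum_tu_tu_t^\top\preceq I$. Given a factor $L\ge1$, specified in each theorem, put
$$N=L\ell\Big(\frac dm+\log\frac{nd}\delta\Big),\qquad \nu=\frac{\|M\|}m+\frac{\operatorname{tr}M}{m^2}+\frac{\ell N}{mn}.$$
We call $\nu$ the **coherence**. It is $O(1)$ whenever $\ell=O(m)$ and $n\ge N$.

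Our algorithm learns a subspace of dimension nearly $m$, fits each vector within it, and back-projects only what the fit misses.

> **Algorithm 1: Deflated Compressive Subspace Learning**
>
> **Input:** target rank $k$, slack $\theta$, number of rounds $T$.
>
> Set $p=\lfloor\theta m/8\rfloor$ and $r=m-4p$. Split each $A_t$ into blocks $B_t,B_t'$ of $p$ rows and a block $A_t^0$ of $m-2p$ rows.
>
> For an index set $\mathcal B$ and a subspace $U$, let $\operatorname{Cov}(\mathcal B,U)=\sum_{t\in\mathcal B}\operatorname{sym}(y_tz_t^\top)$, where $\tilde x_t=\arg\min_{x\in U}\|A_t^0(x-x_t)\|$ and
> $$y_t=\tilde x_t+\tfrac1pB_t^\top B_t(x_t-\tilde x_t),\qquad z_t=\tilde x_t+\tfrac1pB_t'^\top B_t'(x_t-\tilde x_t).$$
>
> 1. Assign each $t$ independently and uniformly to one of $2T$ batches $\mathcal B_{h,j}$, with $h\in\{1,2\}$ and $j\in[T]$. Let $\mathcal H_h=\bigcup_j\mathcal B_{h,j}$.
> 2. For each $h$, start from $U_h=\{0\}$. For $j=1,\dots,T$, replace $U_h$ by the span of the top $r$ eigenvectors of $\operatorname{Cov}(\mathcal B_{h,j},U_h)$.
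> 3. Set $\hat\Sigma=\frac1n\big(\operatorname{Cov}(\mathcal H_1,U_2)+\operatorname{Cov}(\mathcal H_2,U_1)\big)$.
>
> **Output:** the projection $\hat\Pi$ onto the top $k$ eigenvectors of $\hat\Sigma$.

The sensors act exactly as in [1], and all additional work is done by the decoder. The algorithm is given neither $\tau$ nor the spectrum. Its guarantee is our main result.

**Theorem 1.** *Let $m\ge80/\theta$, $1\le T\le n$ and $L=(n/\delta)^{42/(\theta m)}$. Let $\tau$ be any level with*
$$D(\tau)\le(1-\theta)m,\qquad \tau\ge2^{-T}\lambda_1,\qquad n\ge C_\theta TN.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat\Pi-\Pi\|\le C_\theta\left(\sqrt{\frac{\nu\tau\,(V+v\log(1/\delta))}{n}}+\frac{\nu\tau W}{n}\right).\tag{3}$$

For small $m$, or without control on the coherence, we use the **plain estimator**. It takes $\tilde x_t=0$, $p=\lfloor m/2\rfloor$ and $\hat\Sigma=\frac1n\sum_t\operatorname{sym}(y_tz_t^\top)$, so it is the algorithm of [1] with Gaussian back-projections. For $m=1$ it takes $\hat\Sigma=\frac1{2n}\sum_t(A_tx_t)^2(A_t^\top A_t-I)$.

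**Theorem 2.** *For every $m\ge1$, each of the following holds for the plain estimator with probability at least $1-\delta$.*

*(a) For any fixed $\tau\ge\lambda_1$, bound (3) holds with a universal constant and $L=(1+\log(n/\delta)/m)^2$.*

*(b) If $\max_t\|x_t\|^2\le\mu$, then*
$$\|\hat\Pi-\Pi\|\le C\Big(\sqrt a+\frac{a\log(n/\delta)}{m+\mu/\gamma_k}\Big),\qquad a=\frac{d+\log\frac1\delta}n\Big(\frac\mu{m\gamma_k}+\frac{\mu^2}{m^2\gamma_k^2}\Big)+\frac{\mu\lambda_k\log\frac1\delta}{nm\gamma_k^2}.$$

For the lower bound, fix any sequence $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\gamma_k>0$, a level $\tau$, and $\bar\nu\ge1$. Compute $D=D(\tau)$, $V$ and $v$ from this sequence. For a large universal constant $C_0$, let $\mathcal X$ be the class of data sets satisfying:

- (i) $|\lambda_j(\Sigma)-\lambda_j|\le\frac14\min(\lambda_j,|\lambda_j-\bar\lambda|)$ for all $j$;
- (ii) $\|M\|\le C_0\bar\nu D$, $\ \operatorname{tr}M\le C_0\bar\nu D^2$ and $\ell\le C_0\bar\nu(D+\log n)$;
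- (iii) $\max_t\|x_t\|^2\le C_0\bar\nu\big(\sum_j\lambda_j+\lambda_1\log n\big)$.

**Theorem 3.** *Suppose that $k\le d/2$, $D\ge80/\theta$, $m\le(1-\theta)D$ and $n\ge C_\theta\bar\nu d(1+\tau v)$. For every estimator there is an $X\in\mathcal X$ on which, with probability at least $1/4$,*
$$\|\hat\Pi-\Pi\|\ge c_\theta\sqrt{\frac{\bar\nu\tau V}n}.$$

We comment on these statements and then prove them.

*The bounds match.* Let $X\in\mathcal X$ and $m\ge D/(1-\theta)$, and apply Theorem 1 at level $5\tau/4$ with constant $\delta$. By (i), the effective dimension of $X$ at this level is at most $D$, and $V,W,v$ change by constant factors. Raising the level can only decrease the quantities in (ii). Hence $\nu\le C\bar\nu$ once $n\ge N(1+\log(n)/m)$. By Proposition 5(c) below, (3) then gives error $C_\theta\sqrt{\bar\nu\tau V/n}$ as soon as $n\ge\bar\nu\tau dv$. So $D/(1-\theta)$ measurements attain this rate, while $(1-\theta)D$ measurements cannot improve on it.

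*The condition on $n$ is mild.* Since $L\le(n/\delta)^{0.53}$, it holds on $\mathcal X$ for all large $n$, even with $m$ fixed. When $m\ge\log(n/\delta)$, it suffices that $n\ge C_\theta\bar\nu T(d+m\log(nd/\delta))$. The condition number enters only through $T\approx\log_2(\lambda_1/\tau)$.

*Earlier bounds correspond to $\tau=\lambda_1$.* At that level, $\|M\|\le S_1/\lambda_1^2$, $\operatorname{tr}M\le S_2/\lambda_1^2$ and $v\le2\lambda_1/\gamma_k^2$. With the crude estimate $V\le dv$, Theorem 2(a) gives the leading term of (2), with $d+\log(1/\delta)$ in place of $d\log(d/\delta)$. The larger gains come from lowering $\tau$ and from keeping $V$. Section 3 quantifies them.

The proofs rest on two propositions, established in Appendices A and B. The first compares the compression error with a Gaussian matrix in every seminorm. Let $\Gamma$ be a $d\times d$ standard Gaussian matrix, and put $G_s=\operatorname{sym}((\Sigma+sI)^{1/2}\Gamma)$.

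**Proposition 4.** *Fix $s>0$, $q\ge2$, $\mathcal B\subseteq[n]$ and deterministic vectors $\tilde x_t$. Define $y_t,z_t$ as in Algorithm 1, with any $p\ge1$. Let $w_t=(\Sigma+sI)^{-1/2}x_t$, $\rho_t=\|x_t-\tilde x_t\|^2/s$, $R=\max_{t\in\mathcal B}\max(\rho_t,\|w_t\|^2)$ and*
$$\kappa=\frac1p\Big\|\sum_{\mathcal B}\rho_tw_tw_t^\top\Big\|+\frac1{p^2}\sum_{\mathcal B}\rho_t^2+\frac{R^2(d+q)}{p^2}\Big(1+\frac{q+\log n}p\Big)^2.$$
*For each seminorm $\psi$, with probability at least $1-e^{-q}$,*
$$\psi\Big(\sum_{\mathcal B}\big(\operatorname{sym}(y_tz_t^\top)-x_tx_t^\top\big)\Big)\le C\sqrt{s\kappa}\,\|\psi(G_s)\|_{L^q}.$$
*The same bound holds for the summands of the $m=1$ estimator, with $p=1$ and $\tilde x_t=0$.*

The second proposition replaces the Davis–Kahan theorem. Let $H=\Sigma-\bar\lambda I$. For symmetric $E$, let $\eta(E)=\big\||H|^{-1/2}E|H|^{-1/2}\big\|$. In the eigenbasis of $\Sigma$, let $\operatorname{Lin}(E)$ have entries $E_{ij}/|\lambda_i-\lambda_j|$ when exactly one of $i,j$ is at most $k$, and zero otherwise.

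**Proposition 5.** *Let $\hat\Pi$ project onto the top $k$ eigenvectors of $\Sigma+E$, and let $\eta=\eta(E)$.*

*(a) If $\eta\le1/2$, then $|\lambda_j(\Sigma+E)-\lambda_j|\le\eta|\lambda_j-\bar\lambda|$ and $\|\hat\Pi-\Pi-\operatorname{Lin}(E)\|\le\eta^2$. For every $\eta$,*
$$\|\hat\Pi-\Pi\|\le\min\{2\eta,\ \|\operatorname{Lin}(E)\|+4\eta^2\}.$$

*(b) For $q\ge2$, the $L^q$ norms of $\|\operatorname{Lin}(G_\tau)\|$ and $\eta(G_\tau)$ are at most $C\sqrt{V+qv}$ and $C\sqrt{W+qv}$ respectively.*

*(c) If $k\le d/2$, then $W\le3\sqrt{dvV}$.*

We also use the matrix Bernstein inequality [11]. If $Y_t$ are independent, centered, symmetric $d\times d$ matrices with $\|Y_t\|\le R$, and $\sigma^2=\|\sum\mathbb EY_t^2\|$, then
$$\mathbb P\Big(\Big\|\sum Y_t\Big\|\ge u\Big)\le2d\exp\Big(\frac{-u^2}{2\sigma^2+2Ru/3}\Big).$$
In particular, independent matrices with $0\preceq Y_t\preceq RI$ satisfy, with probability at least $1-\delta$,
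$$\Big\|\sum Y_t\Big\|\le2\Big\|\sum\mathbb EY_t\Big\|+CR\log(d/\delta).\tag{4}$$

**Proof of Theorem 1.** The noise in Proposition 4 scales with the residual of the fit. A better subspace therefore gives a better covariance estimate, which in turn gives a better subspace. We show that each round halves a bound on the residual, until that bound reaches order $\tau$. In this proof, $\lesssim$ hides constants depending on $\theta$.

*Step 1: the batches.* Let $b=n/(2T)$, which exceeds $N$ by a large constant factor. For a batch $\mathcal B$, the matrices $b^{-1}(\mathbf 1\{t\in\mathcal B\}-\frac1{2T})u_tu_t^\top$ have norm and total variance at most $\ell/b$. By the matrix and scalar Bernstein inequalities, with probability $1-\delta/4$ every batch satisfies
$$\Big\|\frac1b\sum_{\mathcal B}u_tu_t^\top-\frac1n\sum_{t=1}^nu_tu_t^\top\Big\|\le\frac1{16},\qquad\sum_{\mathcal B}\|u_t\|^2\le2bm.\tag{5}$$
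Fix such an assignment.

*Step 2: the fits.* Let $U$ be an $r$-dimensional subspace independent of $A_t^0$, and let $Q$ project onto $U^\perp$. The restriction of $A_t^0$ to $U$ is a Gaussian matrix $G$, independent of $A_t^0Qx_t$. The error of the fit within $U$ is $G^\dagger A_t^0Qx_t$. By Hotelling's distribution,
$$\|x_t-\tilde x_t\|^2=\zeta_t\|Qx_t\|^2,\qquad\zeta_t\sim1+\chi^2_r/\chi^2_{2p+1},$$
with independent chi-squared variables. If $U=\{0\}$ or $Qx_t=0$, take $\zeta_t=1$.

Let $q_0=\lfloor p/2\rfloor\ge\theta m/20$. The negative moments of the Beta variable $1/\zeta_t$ give
$$\mathbb E\zeta_t^{q_0}\le\prod_{i=1}^{q_0}\frac{m-2p+1-2i}{2p+1-2i}\le(m/p)^{q_0}.$$
The algorithm makes $2n$ fits, each on a subspace computed from other columns. So with probability $1-\delta/4$, every $\zeta_t$ is at most $\bar\zeta=(m/p)(8n/\delta)^{1/q_0}$. For $q\lesssim\log(n/\delta)$, the definition of $L$ gives
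$$\bar\zeta^2\big(1+(q+\log n)/p\big)^2\lesssim L.\tag{6}$$
We will also use $\|Qx_t\|^2\le(\|Q\Sigma Q\|+\tau)\|u_t\|^2$.

*Step 3: the rounds.* We have $r\ge(1-\theta/2)m$ and $(r+1)\lambda_{r+1}/(\lambda_{r+1}+\tau)\le(1-\theta)m$. Hence $\lambda_{r+1}\le2\tau/\theta$.

Put $s_j=12\cdot2^{T-j}\tau/\theta$. We claim that $\|Q\Sigma Q\|\le s_j$ after round $j$. This holds for $j=0$ because $s_0\ge\lambda_1$.

Assume it holds before some round, with value $s$. Condition on the earlier rounds and on the fits in the current batch, and suppose those fits have $\zeta_t\le\bar\zeta$. In Proposition 4 we then have $\rho_t\le2\bar\zeta\|u_t\|^2$, $R\le2\bar\zeta\ell$ and $\|\sum_{\mathcal B}w_tw_t^\top\|\le2b$. With $q=\log(8T/\delta)$, (5) and (6) give
$$\kappa\lesssim L\Big(\frac{\ell b}m+\frac{\ell^2(d+q)}{m^2}\Big).$$

Take $\psi(E)=\|(\Sigma+sI)^{-1/2}E(\Sigma+sI)^{-1/2}\|$, so that $\psi(G_s)\le\|\Gamma\|/\sqrt s$. Let $S=\operatorname{Cov}(\mathcal B,U)/b$. With probability $1-\delta/(8T)$,
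$$\psi\Big(S-\frac1b\sum_{\mathcal B}x_tx_t^\top\Big)\lesssim\frac{\sqrt{\kappa(d+q)}}b\lesssim\sqrt{\frac Nb}+\frac Nb.$$
The left side is thus at most $1/16$ when $C_\theta$ is large. Together with (5), this yields
$$-\tfrac18(\Sigma+sI)\preceq S-\Sigma\preceq\tfrac18(\Sigma+sI).$$

Every unit vector $w$ orthogonal to the new subspace therefore satisfies
$$\tfrac78w^\top\Sigma w-\tfrac s8\le\lambda_{r+1}(S)\le\tfrac98\lambda_{r+1}+\tfrac s8.$$
Since $\lambda_{r+1}\le s/6$, we get $w^\top\Sigma w\le s/2$, which proves the claim. The $2T$ rounds contribute failure probability at most $\delta/4$.

*Step 4: the final pass.* Consider $\mathcal H_1$, and condition on all measurements in $\mathcal H_2$. By Step 3, we may assume that $U_2$ satisfies $\|Q\Sigma Q\|\lesssim\tau$. Take $s=\tau$ and $q=\log(32/\delta)$, so that $\rho_t\lesssim\zeta_t\|u_t\|^2$.

The variables $\min(\zeta_t,\bar\zeta)$ are independent, with second moments $\lesssim1$. Apply (4) twice to these truncated variables. On the event of Step 2, and outside probability $\delta/16$,
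$$\Big\|\sum_{\mathcal H_1}\rho_tu_tu_t^\top\Big\|\lesssim n\|M\|+\bar\zeta\ell^2\log\frac d\delta,\qquad\sum_{\mathcal H_1}\rho_t^2\lesssim n\operatorname{tr}M+\bar\zeta^2\ell^2\log\frac1\delta.$$
With (6), this gives $\kappa\lesssim n\nu$. The same argument applies to $\mathcal H_2$.

Let $E=\hat\Sigma-\Sigma$. Apply Proposition 4 to each half with the seminorms $\|\operatorname{Lin}(\cdot)\|$ and $\eta$. By Proposition 5(b) and the triangle inequality,
$$\|\operatorname{Lin}(E)\|^2\lesssim\frac{\nu\tau(V+qv)}n,\qquad\eta(E)^2\lesssim\frac{\nu\tau(W+qv)}n.$$
This step contributes failure probability at most $\delta/4$. Proposition 5(a) now gives (3). The extra term $\nu\tau qv/n$ is absorbed by its square root, because the error never exceeds $1$. ∎

**Proof of Theorem 2.** Use Proposition 4 with $\mathcal B=[n]$, $s=\tau$ and $q=\log(2/\delta)$.

For (a), the assumption $\tau\ge\lambda_1$ gives $\rho_t\le2\|u_t\|^2$. Hence $\kappa\le Cn\nu$, and we conclude as in Step 4.

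For (b), take $\tau=\gamma_k+\mu/m$ and $L$ as in (a). Then $R\le\mu/\tau\le m$, so
$$\frac{\tau\kappa}n\le\frac{C\mu}m\Big(1+\frac{L\mu(d+q)}{m\tau n}\Big)\le\frac{C'\mu}m\Big(1+\frac{La\gamma_k^2}{\tau^2}\Big).$$
The $j$th term of $W$ is at most $(\lambda_j+\tau+\gamma_k)/\gamma_k^2$; for $j>k$, write $\lambda_k=\lambda_j+\Delta_j$ to see this. Since $\operatorname{tr}\Sigma\le\mu\le d\tau$, we obtain $W\le3d\tau/\gamma_k^2$. Therefore
$$\eta(\hat\Sigma-\Sigma)^2\le Ca\big(1+La\gamma_k^2/\tau^2\big).$$
The claim follows from $\|\hat\Pi-\Pi\|\le\min(1,2\eta)$ and $\sqrt L\,\gamma_k/\tau=(m+\log(n/\delta))/(m+\mu/\gamma_k)$. ∎

Theorem 3 is proved in Appendix C.

## 3 Examples

We evaluate the bounds analytically on three families. By the minimax error of a class we mean the smallest error that some estimator guarantees with probability $4/5$ on every member.

**Decaying spectra.** Fix $k$ and $\alpha$, let $m\le d/4$ be large, and consider $\mathcal X$ with $\bar\nu=1$ and $n$ above the stated thresholds. For $\lambda_j=j^{-\alpha}$ with $\alpha>1$, we have $D(\tau)\asymp\tau^{-1/\alpha}$ in the relevant range. For $\lambda_j=e^{-\alpha j}$, we have $D(\tau)=\alpha^{-1}\log(1/\tau)+O(1)$. In both cases $V\asymp d$, and Theorems 1 and 3 give the following rates.

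| Spectrum | Best case of (1) and (2) | Optimal error |
|---|---|---|
| $j^{-\alpha}$ | $\sqrt{d\log d/(nm)}$ | $\Theta\big(\sqrt{d/(nm^\alpha)}\big)$ |
| $e^{-\alpha j}$ | $\sqrt{d\log d/(nm)}$ | $e^{-(1+o(1))\alpha m/2}\sqrt{d/n}$ |

The constant $\alpha/2$ in the second exponent is exact because $\theta$ can be taken arbitrarily small.

**A norm bound and an eigengap.** The next corollary answers the question of [1] in that paper's own parameters.

**Corollary 6.** *Suppose that $k\le d/2$, $m\le d/320$, $Cd\le n\le e^d$ and $\gamma(k+\log n)\le c\mu$. Over data with $\max_t\|x_t\|^2\le\mu$ and $\gamma_k\ge\gamma$, the minimax error is of order*
$$\sqrt{\frac dn\Big(\frac\mu{m\gamma}+\frac{\mu^2}{m^2\gamma^2}\Big)},$$
*whenever this quantity is at most $c$.*

*Proof.* For the upper bound, use Theorem 2(b) with $\delta=1/5$, $\lambda_k\le\mu$ and $m\le d$. Its second term is at most $Cd\mu\log(n)/(nm^2\gamma)$, which is dominated because $\log n\le\mu/\gamma$.

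For the lower bound, let $\lambda_j=c'\mu/d+2\gamma\mathbf 1\{j\le k\}$ and $\tau=c'\mu/(320m)$, where $c'=1/(4C_0)$. Then $D(\tau)\ge160m$ and $V=dv\asymp d(\gamma+\mu/m)/\gamma^2$. With $\bar\nu=1$, conditions (i) and (iii) place $\mathcal X$ inside the stated class. Apply Theorem 3 with $\theta=1/2$. ∎

Compared with the leading term of (1), the required sample size falls by a factor of order $\min(m,\mu/\gamma)\log d$. When $\mu\asymp k\gamma$ and $m\le k$, the error is of order $(k/m)\sqrt{d/n}$. This is consistent with the dependence on $k$ and $m$ seen in the simulations of [1].

## 4 Conclusion

For subspace learning, $m$ random measurements per vector act like isotropic noise at the level where the effective dimension of the data equals $m$. A decoder reaches this level with no change to the sensors, and no decoder does substantially better.

Three questions remain. Our constants deteriorate as $\theta\to0$, so spectra with a sharp drop very close to index $m$ are not resolved. We do not know whether the factors $T$ and $L$ in the condition on $n$ are necessary. Finally, Theorem 3 assumes $n\gtrsim\bar\nu d(1+\tau v)$, and the optimal error for smaller $n$ is open.

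## A Bounding the Noise

We prove Proposition 4. Write $Y\preceq_{\rm cx}Y'$ if $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for every nonnegative convex $f$. We use three standard facts.

**(F1)** Centered Gaussian vectors with ordered covariances are ordered under $\preceq_{\rm cx}$, by Jensen's inequality.

**(F2)** For independent $p\times d$ standard Gaussian matrices $B,B'$,
$$B^\top B-pI\ \preceq_{\rm cx}\ B^\top B-B'^\top B'\ \sim\ B^\top B'+B'^\top B\ \preceq_{\rm cx}\ 2B^\top B'.$$
The three steps use Jensen's inequality, the rotation $(B\pm B')/\sqrt2$, and convexity.

**(F3)** [12] If $\mathbb Ee^{\langle w,\phi\rangle}\le e^{\|w\|^2/2}$ for all $w$, and $S\succeq0$, then
$$\mathbb P\big(\phi^\top S\phi>2\operatorname{tr}S+3\|S\|u\big)\le e^{-u}.$$

We need one consequence of (F3). Let $Y\succeq0$ be a random $d\times d$ matrix. Suppose that for each unit $w$, the form $w^\top Yw$ is a combination of independent $\chi_1^2$ variables, with coefficients in $[0,a_2]$ summing to at most $a_1$. A union bound over a $1/4$-net of size $9^d$ gives
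$$\big\|\,\|Y\|\,\big\|_{L^q}\le C\big(a_1+(d+q)a_2\big).\tag{7}$$

Let $\xi_t=y_t-x_t=(B_t^\top B_t/p-I)(x_t-\tilde x_t)$ and $\xi_t'=z_t-x_t$. By (F2),
$$\xi_t\preceq_{\rm cx}\sigma_tg_t,\qquad\sigma_t^2=4s\rho_th_t/p,$$
where $g_t\sim N(0,I)$ and $h_t\sim\chi^2_p/p$ are independent. The same holds for $\xi_t'$, with independent primed variables.

The error matrix is
$$\sum_t\operatorname{sym}\big((x_t+\xi_t/2)\xi_t'^\top+(x_t+\xi_t'/2)\xi_t^\top\big).$$
It is affine in each of the independent vectors $\xi_t,\xi_t'$, so we may replace them one at a time. By symmetry, the $L^q$ norm of its seminorm is at most twice that of
$$\psi\Big(\operatorname{sym}\sum_t\sigma_t'(x_t+\sigma_tg_t/2)g_t'^\top\Big).$$

Given everything except the $g_t'$, the inner sum has the law of $\Omega^{1/2}\Gamma$, where
$$\Omega=\sum_t\sigma_t'^2(x_t+\sigma_tg_t/2)(x_t+\sigma_tg_t/2)^\top\preceq8s(K_1+K_2)(\Sigma+sI),$$
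$$K_1=\frac1p\Big\|\sum_t\rho_th_t'w_tw_t^\top\Big\|,\qquad K_2=\frac1{p^2}\Big\|\sum_t\omega_tg_tg_t^\top\Big\|,\qquad\omega_t=\rho_t^2h_th_t'.$$
By (F1) and Markov's inequality, it suffices to prove $\|K_1+K_2\|_{L^q}\le C\kappa$.

For $K_1$, apply (7) with $a_1=\|\sum\rho_tw_tw_t^\top\|/p$ and $a_2=R^2/p^2$.

For $K_2$, put $S=\sum\omega_t$ and $\omega_*=\max\omega_t$. Applying (7) conditionally gives
$$p^2\|K_2\|_{L^q}\le C\big(\|S\|_{L^q}+(d+q)\|\omega_*\|_{L^q}\big).$$
To bound $S$, multiply the inequality $S^{q-1}\le(S-\omega_t)^{q-1}+q\omega_tS^{q-2}$ by $\omega_t$ and sum over $t$. Independence gives
$$\mathbb ES^q\le\mathbb ES\cdot\mathbb ES^{q-1}+q\,\mathbb E[\omega_*S^{q-1}].$$
By Hölder's inequality, $\|S\|_{L^q}\le\sum\rho_t^2+q\|\omega_*\|_{L^q}$. Finally, (F3) and a union bound give $\|\omega_*\|_{L^q}\le CR^2(1+(q+\log n)/p)^2$. This proves the main claim.

For $m=1$, let $a=A_t^\top$ and let $a'$ be an independent copy. Form $y,z$ from the two independent rows $(a\pm a')^\top/\sqrt2$. Then
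$$\operatorname{sym}(yz^\top)=\tfrac14\big((a^\top x)^2-(a'^\top x)^2\big)(aa^\top-a'a'^\top).$$
Averaging over $a'$ yields
$$\tfrac12(a^\top x)^2(aa^\top-I)-xx^\top=2\,\mathbb E\big[\operatorname{sym}(yz^\top)-xx^\top\mid a\big]+\tfrac12\|x\|^2(aa^\top-I).$$
After summing over $t$, the first part is controlled by Jensen's inequality and the moment bound just proved. By (F2), the second part is dominated by $\operatorname{sym}\sum_ts\rho_tg_tg_t'^\top$. This is handled as $K_2$ was, with $h_t=h_t'=1$. ∎

## B Bounding the Perturbation

We prove Proposition 5.

(a) Let $\eta\le1/2$. Since $H-\eta|H|\preceq H+E\preceq H+\eta|H|$, the eigenvalue bound follows from the min-max principle. In particular, $\hat\Pi$ is the positive spectral projection of $H+E$. With $R_u=(H+\mathrm iuI)^{-1}$,
$$\hat\Pi-\Pi=\frac1{2\pi}\int_{\mathbb R}\big((H+E+\mathrm iuI)^{-1}-R_u\big)\,du.$$

Put $F=|H|^{-1/2}E|H|^{-1/2}$ and $J_u=|H|R_u$, so that $\|J_u\|\le1$. By the Neumann series, the integrand equals
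$$R_u|H|^{1/2}\big(-F+FJ_uF(I+J_uF)^{-1}\big)|H|^{1/2}R_u.$$
Entrywise integration shows that the term $-F$ contributes $\operatorname{Lin}(E)$. The other middle term has norm at most $2\eta^2$.

For every unit $w$, we have $\int\||H|^{1/2}R_{\pm u}w\|^2du=\pi$. Cauchy–Schwarz therefore bounds the two contributions by $\eta/2$ and $\eta^2$. For $\eta>1/2$, the final inequality of (a) follows from $\|\hat\Pi-\Pi\|\le1$.

(b) The norm of $\operatorname{Lin}(G_\tau)$ is that of its block $i\le k<j$. This block has independent Gaussian entries, with variances at most
$$\frac{\lambda_i+\tau}{(\lambda_i-\lambda_j)^2}\le\min(v_i,v_j).$$
The inequality holds because the fraction decreases in $\lambda_i$ and increases in $\lambda_j$.

Latała's theorem [13] states that a matrix $Y$ with independent centered entries satisfies
$$\mathbb E\|Y\|\le C\Big(\max_i\big(\textstyle\sum_j\mathbb EY_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EY_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EY_{ij}^4\big)^{1/4}\Big).$$
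Here $\mathbb EY_{ij}^4\le3v_iv_j$, so the expected norm is at most $C\sqrt V$.

Next, $\eta(G_\tau)\le\|B_1\Gamma B_2\|$, where $B_2=|H|^{-1/2}$ and $B_1=B_2(\Sigma+\tau I)^{1/2}$. We have $\|B_2\|^2=2/\gamma_k$, $\|B_1\|^2=2(\lambda_k+\tau)/\gamma_k$ and $|\lambda_j-\bar\lambda|\ge\Delta_j/2$. The Chevet–Gordon inequality [14, Proposition 10.1] gives
$$\mathbb E\|B_1\Gamma B_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|\le C\sqrt W.$$

Both quantities are $2\sqrt v$-Lipschitz functions of standard Gaussian variables. Gaussian concentration therefore adds at most $C\sqrt{qv}$ to each $L^q$ norm.

(c) Since $\max(\lambda_j,\lambda_k)\le\lambda_k+\Delta_j$, the $j$th term of $W$ is at most $1/\gamma_k+\sqrt{vv_j}$. There are at least $d/2$ indices $j>k$, and each has $\sqrt{vv_j}\ge1/\gamma_k$. Hence $W\le3\sum_j\sqrt{vv_j}\le3\sqrt{dvV}$. ∎

## C Bounding the Error from Below

We prove Theorem 3 by Assouad's method. The difficulty is that the target is the subspace of the data themselves. With independent Gaussian columns, its sampling fluctuations could exceed the bound we seek. We therefore build the data from one part with exact covariance and a small Gaussian part.

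It suffices to treat $\bar\nu=1$. For general $\bar\nu$, run the construction with $n'=\lceil n/\bar\nu\rceil$ columns, multiply them by $\sqrt{n/n'}$, and append zero columns. This preserves $\Sigma$ and multiplies the quantities in (ii) and (iii) by at most $\bar\nu$. By granting extra measurements, we may also assume $m=\lfloor(1-\theta)D\rfloor$.

**Construction.** One of the sets $\{j\le k\}$ and $\{j>k\}$ carries at least half of $V$. Let $o=k+1$ in the first case and $o=k$ in the second.

Give index $j$ the weight $\pi_j=\lambda_j/(\lambda_j+\tau)$. Greedily split the chosen set into $\lceil4/\theta\rceil$ groups, each of weight at most $\theta D/4+1$. Some group $\mathcal J$ has $\sum_{\mathcal J}v_j\ge\theta V/10$. Let $\mathcal A=\mathcal J\cup\{o\}$.

Let $\beta=2^{17}$ and $\tau'=c_1\theta^2\tau$, where $c_1\le1/\beta$ is a small universal constant. Set $\tau_j=\tau'$ on $\mathcal A$ and $\tau_j=\tau$ elsewhere. Define diagonal matrices $\Lambda=\operatorname{diag}(\lambda_j)$, $F$ and $P$ by
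$$F_{jj}=\frac{\lambda_j}{\sqrt{\lambda_j+\tau_j}},\qquad P_{jj}=\frac{\lambda_j\tau_j}{\lambda_j+\tau_j},\qquad\text{so that }F^2+P=\Lambda.$$

For $j\in\mathcal J$, let
$$\alpha_j^2=\frac{\beta\tau'(\max(\lambda_j,\lambda_o)+\tau')}{n(\lambda_j-\lambda_o)^2},\qquad\alpha^2=\sum_{\mathcal J}\alpha_j^2\ge\frac{c\,\theta^5\tau V}n.$$
The assumption on $n$ gives $d\alpha_j^2\le1/4$, and hence $\alpha\le1/2$.

For $\omega\in\{\pm1\}^{\mathcal J}$, put
$$J_\omega=\sum_{\mathcal J}\omega_j\alpha_j(e_je_o^\top-e_oe_j^\top),\qquad O_\omega=e^{J_\omega}.$$
For a diagonal matrix $S$, write $S_\omega=O_\omega SO_\omega^\top$. Independently draw $\omega$ uniformly, $Y\in\mathbb R^{d\times n}$ uniformly subject to $YY^\top=nI$, and a standard Gaussian $Z\in\mathbb R^{d\times n}$. The data are
$$X=F_\omega Y+P_\omega^{1/2}Z.$$

**Neighboring hypotheses are close.** Let $\omega'$ differ from $\omega$ only at $j$, and let $S$ be diagonal. Then
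$$J_\omega S-SJ_\omega=be_o^\top+e_ob^\top,$$
where $b_i=\omega_i\alpha_i(S_{oo}-S_{ii})$ on $\mathcal J$ and $b_i=0$ elsewhere. We also have
$$S_\omega-S=\int_0^1e^{uJ_\omega}(J_\omega S-SJ_\omega)e^{-uJ_\omega}\,du,\qquad\|e^{-uJ_\omega}e_j-e_j\|\le\alpha_j.$$
Thus $\|(S_\omega-S)e_j\|\le|b_j|+\alpha_j\|b\|\le2\|b\|_\infty$. Flipping $\omega_j$ only negates the off-diagonal entries in row and column $j$ of $S_\omega$. Hence $\|S_\omega-S_{\omega'}\|_F^2\le32\|b\|_\infty^2$.

For $i\in\mathcal J$, direct calculation shows that both $(F_{oo}-F_{ii})^2$ and $(P_{oo}-P_{ii})^2/\tau'$ are at most $(\lambda_o-\lambda_i)^2/(\max(\lambda_o,\lambda_i)+\tau')$. Therefore
$$\|F_\omega-F_{\omega'}\|_F^2\le\frac{32\beta\tau'}n,\qquad\|P_\omega-P_{\omega'}\|_F^2\le\frac{32\beta\tau'^2}n.\tag{8}$$

**The other coordinates act as noise.** Let $A$ be an $m\times d$ Gaussian matrix with columns $a_i$. The rotation $O_\omega$ acts only on the coordinates in $\mathcal A$, so
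$$AP_\omega A^\top\succeq K:=\tau\sum_{i\notin\mathcal A}\pi_ia_ia_i^\top.$$
The integer $D'=\lfloor\sum_{i\notin\mathcal A}\pi_i\rfloor$ satisfies $D'-m\ge3\theta D/4-3\ge\theta D/2\ge40$.

The quantity $\mathbb E\|K^{-1}\|^4$ is convex and nonincreasing in the weights $\pi_i$. These weights dominate a convex combination of $0/1$ vectors with $D'$ ones. So $\mathbb E\|K^{-1}\|^4\le\tau^{-4}\mathbb E\|G^\dagger\|^8$, where $G$ is an $m\times D'$ Gaussian matrix. By [14, Proposition 10.4], for $u\ge1$,
$$\mathbb P\Big(\|G^\dagger\|\ge\frac{e\sqrt{D'}\,u}{D'-m+1}\Big)\le u^{-(D'-m)}.$$
It follows that
$$\big(\mathbb E\|K^{-1}\|^4\big)^{1/4}\le\frac C{\theta^2\tau D}.\tag{9}$$

**Testing.** Reveal $Y$ to the estimator. Given $Y$ and the $A_t$, the observations are independent with laws $N(A_tF_\omega Y_t,\ A_tP_\omega A_t^\top)$, where $Y_t$ is column $t$ of $Y$. The formula for the symmetrized divergence of two Gaussians bounds the Kullback–Leibler divergence between $\omega$ and $\omega'$ by
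$$\sum_t\mathbb E\Big[\|K^{-1}\|\,\|A(F_\omega-F_{\omega'})Y_t\|^2+\tfrac12\|K^{-1}\|^2\,\|A(P_\omega-P_{\omega'})A^\top\|_F^2\Big].$$

Since $P_\omega-P_{\omega'}$ has trace zero, each entry of $A(P_\omega-P_{\omega'})A^\top$ has $L^4$ norm at most $C\|P_\omega-P_{\omega'}\|_F$. Apply Cauchy–Schwarz together with (8), (9) and $YY^\top=nI$. The divergence is at most
$$C\beta\Big(\frac{m\tau'}{\theta^2\tau D}+\frac{m^2\tau'^2}{\theta^4\tau^2D^2}\Big)\le2C\beta c_1,$$
which is at most $1/8$ for small $c_1$. By Pinsker's inequality, every estimate $\hat\omega_j$ is wrong with probability at least $3/8$.

Let $\Pi_\omega$ be the top-$k$ projection of $\Lambda_\omega$. For $j\in\mathcal J$,
$$(\Pi_\omega)_{jo}=\pm\,\omega_j\alpha_j\frac{\sin2\alpha}{2\alpha},$$
with a sign depending only on $o$. This entry has magnitude at least $\alpha_j/2$. Read off $\hat\omega_j$ from the sign of $\hat\Pi_{jo}$. Writing $[\cdot]_{\mathcal A}$ for the principal submatrix on $\mathcal A$, we get
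$$\big\|[\hat\Pi-\Pi_\omega]_{\mathcal A}\big\|^2\ge\tfrac14\sum_{\mathcal J}\alpha_j^2\,\mathbf 1\{\hat\omega_j\ne\omega_j\}.$$
The sum lies in $[0,\alpha^2]$ and has mean at least $3\alpha^2/8$. Hence
$$\mathbb P\Big(\big\|[\hat\Pi-\Pi_\omega]_{\mathcal A}\big\|\ge\alpha/8\Big)\ge5/16.\tag{10}$$

**Returning to the data.** Multiply $X$ by $O_\omega^\top$. This preserves membership in $\mathcal X$ and the norms of submatrices on $\mathcal A$. The rotated data have the law of $FY+P^{1/2}Z$. Their covariance is $\Sigma=\Lambda+E$, where
$$E=\frac2n\operatorname{sym}(FYZ^\top P^{1/2})+\frac1nP^{1/2}(ZZ^\top-nI)P^{1/2}.$$
Define $\operatorname{Lin}$, $\eta$ and $G_\tau$ relative to $\Lambda$. Each of the following four conclusions fails with probability at most $1/64$, the last one jointly with the third holding.

1. For $j\in\mathcal J$, we have $\mathbb EE_{oj}^2\le\tau'(\lambda_o+\lambda_j)/n$. So $\mathbb E\|[\operatorname{Lin}(E)]_{\mathcal A}\|^2\le2\alpha^2/\beta$. By Markov's inequality, $\|[\operatorname{Lin}(E)]_{\mathcal A}\|\le\alpha/32$.

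2. Replace $ZZ^\top-nI$ by $2ZZ'^\top$ using (F2). Apply (F1) conditionally to each term of $E$, using $F^2,P\preceq\Lambda$, $P\preceq\tau I$ and $\mathbb E\|Z\|\le2\sqrt n$. This gives
$$\mathbb E\eta(E)\le C\sqrt{\tau/n}\;\mathbb E\eta(G_\tau)\le C'\sqrt{\tau W/n}.$$
By Markov's inequality, Proposition 5(c) and $n\ge C_\theta d\tau v$, we get $\eta(E)^2\le\alpha/32$.

3. Write the data as $\Lambda^{1/2}\Phi$, where $\Phi_{jt}=(\sqrt{\lambda_j}\,Y_{jt}+\sqrt{\tau_j}\,Z_{jt})/\sqrt{\lambda_j+\tau_j}$. Then
$$\mathbb E\|\Phi\Phi^\top/n-I\|\le\tfrac2n\mathbb E\|YZ^\top\|+\mathbb E\|ZZ^\top/n-I\|\le C\sqrt{d/n}.$$
By Markov's inequality, $\frac34\Lambda\preceq\Sigma\preceq\frac54\Lambda$.

4. A coordinate of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ has moments bounded by those of $N(0,1)$. So each column of $\Phi$ satisfies the hypothesis of (F3). With a union bound, this gives (iii). It also shows that $\ell_t^0=x_t^\top(\Lambda+\tau I)^{-1}x_t$ satisfies $\mathbb P(\ell_t^0>2D+3u)\le e^{-u}$. On the event in item 3, we have $\|u_t\|^2\le\frac43\ell_t^0$, and hence
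$$\operatorname{tr}M\le\frac2n\sum_t(\ell_t^0)^2,\qquad\|M\|\le7D+\frac2n\sum_t(\ell_t^0)^2\,\mathbf 1\{\ell_t^0>5D\}.$$
The right sides have means $O(D^2)$ and $O(D)$. Markov's inequality and a union bound for $\ell$ give (ii).

Items 2 and 3 and Proposition 5(a) give (i), so $X\in\mathcal X$. Items 1 and 2 and Proposition 5(a) give $\|[\Pi-\Pi_\omega]_{\mathcal A}\|\le\alpha/16$.

Combining this with (10), with probability at least $5/16-1/16=1/4$ we have both $X\in\mathcal X$ and $\|\hat\Pi-\Pi\|\ge\alpha/16$. Since $X$ is independent of the measurement matrices, some fixed $X\in\mathcal X$ has failure probability at least $1/4$. ∎
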